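\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{algo}{Algorithm}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\X}{\mathsf{X}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\un}{\mathbf{1}}
\newcommand{\ts}{\theta_\star}
\newcommand{\rs}{\rho_\star}
\newcommand{\Zs}{Z_\star}
\newcommand{\tmin}{\theta_{\min}}
\newcommand{\tu}{\tilde\theta}
\newcommand{\D}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\rmd}{\mathrm{d}}

\title{A minimax partial bias for adaptive importance sampling\\ and the cost of learning it}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Free energy based importance sampling divides a multimodal target by a bias which is constant on each of $d$ strata. A strong bias removes barriers but lowers the effective sample size, and methods such as well-tempered metadynamics leave this compromise to the user. For Metropolis--Hastings dynamics, we show that one explicit bias is within a factor $1+\ln d$ of every monotone partial bias, both for the effective sample size and for the integrated autocovariance of every bounded observable. It is the unique minimax choice, whereas the best well-tempered exponent can lose a factor of order $d$.

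We then study the cost of learning this bias. For a bounded target and a symmetric proposal density bounded from below, a variant of Self-Healing Umbrella Sampling attains its asymptotic variance. Our main result is non-asymptotic and uses no mixing assumption. It requires exact draws in one stratum and an upper bound on the range of the free energy. A Wang--Landau type algorithm then estimates free energy differences with respect to this stratum, with a squared error at most $N$ times the integrated autocovariance per step of any monotone partial bias which penalizes fewer than $N$ strata. This holds with high probability, up to factors polylogarithmic in the budget and in the inverse of the smallest weight of a stratum. The factor $N$ disappears after an explicit burn-in. In general, it cannot be avoided by procedures which only observe biased trajectories.
\end{abstract}

\section{Introduction}

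A common task in statistical physics and in Bayesian inference is to compute averages with respect to a probability measure $\pi\,\rmd\lambda$ on a space $\X$. When $\pi$ is multimodal, a Metropolis--Hastings chain rarely moves from one mode to another. Free energy based methods address this difficulty with a partition of $\X$ into strata $\X_1,\dots,\X_d$, $d\ge2$. We write $I(x)=i$ when $x\in\X_i$, and
\[
\ts(i):=\int_{\X_i}\pi\,\rmd\lambda>0,\qquad \tmin:=\min_i\ts(i).
\]
The vector $-\ln\ts$ is the free energy. A \emph{bias} is a vector $\rho\in(0,\infty)^d$, and we abbreviate $\rho(I(x))$ to $\rho(x)$. One samples the density
\begin{equation}\label{eq:pirho}
\pi^\rho(x):=\frac{\pi(x)}{Z^\rho\,\rho(x)},\qquad Z^\rho:=\sum_{i=1}^d\frac{\ts(i)}{\rho(i)},
\end{equation}
and gives the weight $\rho(x)$ to a draw $x$.

The bias $\rho=\ts$ makes all strata equally likely. It is the one targeted by the Wang--Landau algorithm~\cite{WL} and by Self-Healing Umbrella Sampling (SHUS)~\cite{SHUS}. It removes the free energy barriers, but it may divide the effective sample size by almost $d$, and $d$ is typically exponential in the dimension of the collective variable which defines the strata. Well-tempered metadynamics~\cite{BBP} therefore targets $\rho=\ts^{\,a}$ with $a\in(0,1)$. Other methods stop biasing below some level $t$, as in $\rho=\ts\vee t$; see~\cite{DHSV}. Fort, Jourdain, Leli\`evre and Stoltz~\cite{FJLS} introduced a general class of such partial biases. We keep only the two monotonicity conditions contained in their assumptions R3 and R4, and call $\rho$ \emph{monotone} when
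\begin{equation}\label{eq:monotone}
\ts(i)\le\ts(j)\quad\Longrightarrow\quad \rho(i)\le\rho(j)\ \text{ and }\ \frac{\ts(i)}{\rho(i)}\le\frac{\ts(j)}{\rho(j)}.
\end{equation}
In words, likelier strata are penalized more, but remain likelier. All the examples above are monotone, and so is the constant bias.

It is proved in~\cite{FJLS} that a partial bias of prescribed form can be learnt on the fly. The choice of this form is described there as a compromise between metastability and effective sample size, and is explored on toy models. Two questions are left: which partial bias should be used, and how much is lost by having to learn it?

\medskip

The first contribution of this paper is an answer to the first question. Set
\begin{equation}\label{eq:rhostar}
\rs(i):=\sum_{j=1}^d\ts(i)\wedge\ts(j),\qquad \Zs:=\sum_{i=1}^d\frac{\ts(i)}{\rs(i)}.
\end{equation}
Then $\Zs\le1+\ln d$. For any proposal kernel and any bounded observable, the integrated autocovariance under $\rs$ is at most $\Zs$ times that under the best monotone bias. No other bias has as good a guarantee (Theorem~\ref{thm:minimax}). In contrast, the well-tempered family may lose a factor of order $d$, even if $a$ is tuned to the target and to the observable (Proposition~\ref{prop:WT}). Under the assumptions made in~\cite{FJLS} on the target and the proposal, a version of SHUS without tuning parameter learns $\rs$ at no cost in asymptotic variance (Theorem~\ref{thm:clt}).

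The second and main contribution concerns finite times. An asymptotic variance ignores the learning phase, which may be exponentially long in the height of the barriers. Moreover, when $d$ is very large, one does not want to learn all the weights. Say that $\rho$ \emph{penalizes} stratum $i$ if $\rho(i)>\min\rho$, and set
\[
N(\rho):=1+\#\{i:\ \rho(i)>\min\rho\}.
\]
Suppose that one stratum can be sampled exactly and that a lower bound on $\tmin$ is known. We construct an algorithm which competes with every monotone $\rho$ for the estimation of free energy differences with respect to that stratum, although it knows neither $\rho$ nor $\ts$ (Theorem~\ref{thm:main}). Up to factors polylogarithmic in the budget, in $1/\tmin$ and in the inverse of the failure probability, it loses a factor $N(\rho)$ at any time and nothing after an explicit burn-in. The bound contains no other dependence on $d$. No spectral gap, minorization or equilibrium inside the other strata is assumed. Conversely, no procedure which only observes biased trajectories can avoid the factor $N(\rho)$ in general (Theorem~\ref{thm:lower}).

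Let us situate these results. The convergence theorems of~\cite{FJKLS,FJLSshus,FJLS} are asymptotic and concern a bias of given form. Quantitative results are available for exit times in toy models~\cite{amrx}, and under logarithmic Sobolev inequalities for mean-field adaptive dynamics~\cite{LRS,LLM} and for umbrella sampling~\cite{LSW}. Biases optimized for a given dynamics are studied in~\cite{THT,CLSV}. The closest precursor of~\eqref{eq:rhostar} is the $1/k$ ensemble of Hesselbo and Stinchcombe~\cite{HS}. They weight a configuration by the inverse of its rank in energy and observe that, for independent draws, this loses only a logarithmic factor against other monotone ensembles. The idea of logarithmic robustness is theirs. Theorem~\ref{thm:minimax} gives its exact minimax form for the class~\eqref{eq:monotone} and for Markovian draws, and its proof is short. We know of no earlier counterpart of Theorems~\ref{thm:main} and~\ref{thm:lower}.

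The algorithms are described in Section~\ref{sec:algos} and the results are stated in Section~\ref{sec:results}. Section~\ref{sec:WT} compares $\rs$ with well-tempered biases. All proofs are in Section~\ref{sec:proofs}.

\section{The SHUS$_\star$ and WL$_\star$ algorithms}\label{sec:algos}

We first define the cost of a bias, then present the two algorithms. We finally relate them to existing methods and explain their construction informally.

\subsection{The cost of a bias}

Assume without loss of generality that $\pi>0$ on $\X$, and write $\pi(f)=\int f\pi\,\rmd\lambda$. A proposal density $q(x,y)$ with respect to $\lambda$ is fixed. It need not be symmetric. Let $P^\rho$ be the Metropolis--Hastings kernel with proposal $q$ and target $\pi^\rho$. Its Dirichlet form is
\begin{equation}\label{eq:dirichlet}
\D^\rho(g):=\frac12\iint\big(g(x)-g(y)\big)^2\,\big[\pi^\rho(x)q(x,y)\wedge\pi^\rho(y)q(y,x)\big]\,\rmd\lambda(x)\,\rmd\lambda(y).
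\end{equation}
For a bounded $\varphi$ with $\pi(\varphi)=0$, let $V_\rho(\varphi)\in[0,\infty]$ be the smallest constant such that
\begin{equation}\label{eq:V}
\pi(\varphi g)^2\le V_\rho(\varphi)\,\D^\rho(g)\qquad\text{for all bounded }g,
\end{equation}
with the value $\infty$ if no finite constant works. This is the variational definition of the \emph{integrated autocovariance}, over the lags $0,1,2,\dots$, of the reweighted observable $\varphi\pi/\pi^\rho$ along the stationary chain $P^\rho$. The term of lag $0$ is $s^2_\rho(\varphi):=\pi(\varphi^2\pi/\pi^\rho)$, the variance for independent draws. If $P^\rho$ is ergodic and $V_\rho(\varphi)<\infty$, the stationary averages of $\varphi\pi/\pi^\rho$ satisfy a central limit theorem~\cite{KV} with variance
\[
\sigma_\rho^2(\varphi):=2V_\rho(\varphi)-s_\rho^2(\varphi).
\]
When $P^\rho$ has non-negative spectrum, for instance when it is lazy, $V_\rho\le\sigma^2_\rho\le2V_\rho$. The efficiency factor, namely the effective sample size per draw, is $\mathrm{EF}(\rho):=1/\pi(\pi/\pi^\rho)\le1$.

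Two choices of $\varphi$ matter. With $\varphi=f-\pi(f)$, $\sigma^2_\rho(\varphi)$ is the asymptotic variance of the reweighted average of $f$. For free energy differences, let $\mathcal C$ be the set of bounded $f\ge0$ which vanish on $\X_1$ and satisfy $\pi(f)>0$. For $f\in\mathcal C$, set
\begin{equation}\label{eq:r}
r(f):=\frac{\pi(f)}{\ts(1)},\qquad \varphi_f:=\frac{f}{\pi(f)}-\frac{\un_{\X_1}}{\ts(1)}.
\end{equation}
Then $\sigma^2_\rho(\varphi_f)$ is the asymptotic variance of the reweighted estimator of $\ln r(f)$. We write $w(i):=\ts(i)/\ts(1)$, so that $w(i)=r(\un_{\X_i})$ for $i\ge2$.

\subsection{The algorithms}

The first algorithm inserts the current estimate of $\ts$ in~\eqref{eq:rhostar}.

\begin{algo}[SHUS$_\star$]
Start from a deterministic $(\tu_0,X_0)\in(0,\infty)^d\times\X$. For $n\ge0$:
\begin{itemize}
\item Set $S_n:=\sum_i\tu_n(i)$, $\theta_n:=\tu_n/S_n$ and $\rho_n(i):=\sum_j\theta_n(i)\wedge\theta_n(j)$.
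\item Draw $X_{n+1}$ from $P^{\rho_n}(X_n,\cdot)$.
\item Set $\tu_{n+1}(i):=\tu_n(i)+\rho_n(i)\un_{\X_i}(X_{n+1})$ for all $i$.
\end{itemize}
The estimator of $\pi(f)$ is
$\hat\pi_n(f):=\sum_{k<n}\rho_k(X_{k+1})f(X_{k+1})\big/\sum_{k<n}\rho_k(X_{k+1})$.
\end{algo}

The second algorithm works with excursions from $\X_1$. Its inputs are two integers: a budget $n$ and a logarithmic parameter $\Lambda$. A \emph{run} is specified by a floor $v>0$, a horizon $T\in\{1,\dots,n\}$, a stepsize $\gamma\ge0$ and non-negative initial estimates $(u_0(i))_{i\ge2}$ of $(w(i))_{i\ge2}$. It repeats the following steps for $k\ge1$.
\begin{itemize}
\item Set $\rho_k(1):=1$ and, for $i\ge2$,
\begin{equation}\label{eq:rhok}
\rho_k(i):=v+\sum_{j\ge2}u_{k-1}(i)\wedge u_{k-1}(j),\qquad p_k(i):=\frac{u_{k-1}(i)}{\rho_k(i)}.
\end{equation}
\item Draw $X_0$ from $\pi(\cdot\,|\,\X_1)$ and run $P^{\rho_k}$ for $L_k:=\tau\wedge T$ steps, where $\tau:=\inf\{t\ge1:X_t\in\X_1\}$. Record
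\[
\ell_k(i):=\sum_{t=1}^{L_k}\un_{\X_i}(X_t),\qquad Y_k(f):=\sum_{t=1}^{L_k}\rho_k(X_t)f(X_t).
\]
\item For $i\ge2$, set
\begin{equation}\label{eq:update}
u_k(i):=u_{k-1}(i)\exp\big(\gamma\,[\ell_k(i)-p_k(i)]\big).
\end{equation}
\end{itemize}
The run stops at the first index $K$ such that $L_1+\dots+L_K\ge n$. Thus $K\le n$, and a run makes fewer than $2n$ steps.

Let $\mathcal T:=\{1,2,4,\dots\}\cap[1,n]$. The \emph{estimator of $r(f)$ from a family of runs} is the supremum of the numbers $r>0$ such that, for some run of the family and some $\kappa$ with $1/\kappa\in\mathcal T$,
\begin{equation}\label{eq:test}
\sum_{k=1}^{K}\Big[\ln\Big(1+\frac{\kappa\,Y_k(f)}{r}\Big)-\kappa\Big]\ge3\Lambda .
\end{equation}
It is finite, and we set it to $0$ if there is no such $r$.

\begin{algo}[WL$_\star$]
Let $v$ range over $\{e^j:\ j\in\mathbb Z,\ |j|\le\Lambda\}$.
\begin{itemize}
\item First stage. For each $v$ and each $T\in\mathcal T$, make a run with $\gamma=1/(\Lambda T)$ and $u_0\equiv v/d$. For $i\ge2$, let $\hat w(i)$ be the estimator of $r(\un_{\X_i})$ from these runs.
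\item Second stage. For each $v$, make a run with $T=\lceil n/(4\Lambda)\rceil$, $\gamma=0$ and $u_0=\hat w$.
\end{itemize}
The output $\hat r(f)$ is the estimator of $r(f)$ from all the runs of both stages.
\end{algo}

We measure cost by the number of Metropolis--Hastings steps. There is at most one draw in $\X_1$ per step. The unvisited strata share the same value of $u_k$, so they need not be stored.

\subsection{Relationship with other adaptive techniques}

SHUS$_\star$ has the update of the algorithm of~\cite{FJLS} with $\alpha=\mu=\gamma=1$. The difference is that the function applied to $\theta_n(i)$, namely $t\mapsto\sum_jt\wedge\theta_n(j)$, is itself learnt.

The update~\eqref{eq:update} is the Wang--Landau update with prescribed frequencies of~\cite{LLC}, but here the frequencies $p_k$ depend on the current estimates. Adapting only at regeneration times is an idea of Gilks, Roberts and Sahu~\cite{GRS}. Formula~\eqref{eq:test} is a one-sided confidence bound of betting type~\cite{WSR}.

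\subsection{Discussion of the construction}

\paragraph{The bias.} The largest probability that a monotone bias can give to $\X_i$ is $\ts(i)/\rs(i)$. The law $\pi^{\rs}$ is thus the normalized upper envelope of the laws $\pi^\rho$, as in Shtarkov's universal code~\cite{Sht}. Like a defensive mixture~\cite{Hes}, it dominates a multiple of each competitor. This domination passes to Dirichlet forms and hence to variances, by the comparison argument of~\cite{Pes,FV}.

\paragraph{Learning it.} The comparison of variances does not bound the mixing time of $P^{\rs}$, since unlikely strata may contain deep traps. WL$_\star$ relies instead on three facts.

First, \eqref{eq:rhok} is non-decreasing in every coordinate of $u$. As long as $u$ is at most of the order of $w$, the biased measure, normalized to give mass one to $\X_1$, dominates the competitors. Underestimating the weights, however badly, does not increase the variance per excursion. It only makes the excursions longer.

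Second, an interrupted excursion underestimates every weight on average, whether or not the chain mixes. Hence $u$ does not overshoot. For the same reason, runs with unsuitable parameters do not spoil the final estimator.

Third, long excursions increase $\sum_i\ln u(i)$, which is bounded from above, so there are few of them. The floor $v$ allows this sum to be restricted to the strata that the competitor penalizes.

\section{Convergence and efficiency}\label{sec:results}

\subsection{General assumptions}

Theorem~\ref{thm:minimax} holds for any $\pi$ and $q$. For SHUS$_\star$, we use the assumptions of~\cite{FJLS} on the target and the proposal.
\begin{itemize}
\item[\textbf{A1}] The density $\pi$ is bounded.
\item[\textbf{A2}] The density $q$ is symmetric and $\inf_{\X^2}q>0$.
\end{itemize}
For WL$_\star$, neither is needed. They are replaced by the following.
\begin{itemize}
\item[\textbf{A3}] Independent draws from $\pi(\cdot\,|\,\X_1)$ are available.
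\end{itemize}
Assumption A3 expresses local equilibrium in the initial state. It holds when $\X_1$ is a single point of a discrete space, or a tractable reference level in simulated tempering.

\subsection{Asymptotic results}

\begin{thm}\label{thm:minimax}
\begin{enumerate}
\item[(i)] The bias $\rs$ is monotone, $\mathrm{EF}(\rs)\ge1/\Zs$, and
\[
\Zs\le(1+\ln d)\wedge\Big(2+2\log_2\frac{\max_i\ts(i)}{\tmin}\Big).
\]
For every monotone $\rho$ and every bounded $\varphi$ with $\pi(\varphi)=0$,
\[
V_{\rs}(\varphi)\le\Zs\,V_\rho(\varphi),\qquad s^2_{\rs}(\varphi)\le\Zs\,s_\rho^2(\varphi).
\]
\item[(ii)] For every $\ts$, there is a finite irreducible model with these weights which has the following property. For every bias $\rho'$, monotone or not, there are a monotone $\rho$ and an observable $\varphi\neq0$ such that $V_{\rho'}(\varphi)\ge\Zs V_\rho(\varphi)$. The inequality can be made strict unless $\rho'$ is proportional to $\rs$. The same holds with $s^2$ or $\sigma^2$ in place of $V$.
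\end{enumerate}
\end{thm}

The second bound on $\Zs$ stays finite when the mesh of a continuous collective variable with bounded free energy is refined.

\begin{thm}\label{thm:clt}
Assume A1 and A2. For SHUS$_\star$, $\theta_n\to\ts$ almost surely. For every bounded $f$, $\hat\pi_n(f)\to\pi(f)$ almost surely, and $\sqrt n\,(\hat\pi_n(f)-\pi(f))$ converges in law to a centered Gaussian with variance $\sigma^2_{\rs}(f-\pi(f))$.
\end{thm}

By Theorem~\ref{thm:minimax}, this variance is at most $\Zs(\sigma_\rho^2+s_\rho^2)$ for every monotone $\rho$. It is at most $2\Zs\sigma^2_\rho$ when $P^\rho$ has non-negative spectrum.

\subsection{Finite-time results}

The following oracle inequality is the main result of the paper.

\begin{thm}\label{thm:main}
Assume A3. Let $n\ge1$, $\delta\in(0,1)$, and let $\Lambda$ be an integer such that
\begin{equation}\label{eq:Lambda}
\Lambda\ge\ln\frac{10\,n}{\delta\,\tmin}.
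\end{equation}
Then WL$_\star$ makes at most $8\Lambda^2n$ steps. For every $f\in\mathcal C$ and every monotone $\rho$, the following statements hold together with probability at least $1-\delta$.
\begin{enumerate}
\item[(i)] One has
\[
0\le1-\frac{\hat r(f)}{r(f)}\le512\,\sqrt{\frac{\Lambda^3\,N(\rho)\,V_\rho(\varphi_f)}{n}} .
\]
\item[(ii)] If $n\ge2^{18}\Lambda^3N(\rho)\,V_\rho(\varphi_{\un_{\X_i}})$ for each stratum $i\ge2$ penalized by $\rho$, then
\[
0\le1-\frac{\hat r(f)}{r(f)}\le512\,\sqrt{\frac{\Lambda^2\,V_\rho(\varphi_f)}{n}} .
\]
\end{enumerate}
\end{thm}

The trajectories of the algorithm depend neither on $\rho$ nor on $f$, so the bounds may be optimized over $\rho$ for each $f$. Up to powers of $\Lambda$, the burn-in in (ii) is $N(\rho)$ times the largest integrated autocovariance that $\rho$ itself has for the free energy of a stratum it penalizes. We have not optimized the constants or the powers of $\Lambda$.

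\begin{rem}\label{rem:flat}
Let $t\le\ts(1)$, $\rho=\ts\vee t$ and $N_t:=\sum_j1\wedge(\ts(j)/t)$. This is the effective number of strata with free energy below $-\ln t$, and $N(\rho)\le N_t+1$. If $P^\rho$ has a spectral gap $1/t_{\rm rel}$, then $V_\rho\le t_{\rm rel}\,s^2_\rho$. Hence $V_\rho(\varphi_{\un_{\X_i}})\le2N_t\,t_{\rm rel}$ whenever $\ts(i)\ge t$. By (ii), the free energy of such a stratum relative to $\X_1$ is obtained with accuracy $\varepsilon$ in $N_t\,t_{\rm rel}(N_t+\varepsilon^{-2})$ steps, up to a constant and powers of $\Lambda$. Neither $t$ nor $t_{\rm rel}$ has to be known.
\end{rem}

\begin{rem}\label{rem:any}
Item (i) holds for an arbitrary bias $\rho$ if $N:=N(\rho)$ is replaced by $4N^2$. Indeed, scale $\rho$ so that $Z^\rho=1$. Let $t$ be the total weight of the unpenalized strata, divided by $N$. The monotone bias $\rho'=\ts\vee t$ satisfies $\rho'\le\rho$ and $Z^{\rho'}\le2N-1$. Therefore $N(\rho')\le2N$ and $\pi^{\rho'}\ge\pi^\rho/(2N)$, so that $V_{\rho'}\le2NV_\rho$ by~\eqref{eq:dirichlet}.
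\end{rem}

We now show that the factor $N(\rho)$ in (i) cannot be removed. Consider finite models in which $\X_1$ is a single state $o$. A \emph{trajectory-based procedure} knows $d$ and starts with $o$ as its only visited state. At each step it chooses any bias $\rho$ and any visited state $x$, using its past observations and additional randomness. It then observes a draw $y$ from $P^\rho(x,\cdot)$, together with $I(y)$. It has no other access to the model. Both algorithms of Section~\ref{sec:algos} are of this type, as are those of~\cite{FJLS} and their variants with several walkers.

\begin{thm}\label{thm:lower}
There are absolute constants $C$ and $N_0$ such that the following holds for all integers $N\ge N_0$ and all $M\ge1$. For every trajectory-based procedure making at most $NM/100$ steps, there is a finite model with $\tmin\ge N^{-6}$ such that:
\begin{itemize}
\item some monotone $\rho$ satisfies $N(\rho)\le N+3$ and $V_\rho(\varphi_{\un_{\X_2}})\le CM\ln^2N$;
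\item with probability at least $1/3$, the procedure estimates $w(2)$ with relative error at least $1/3$.
\end{itemize}
\end{thm}

On these models, Theorem~\ref{thm:main} gives any fixed accuracy in $NM$ steps, up to a constant and a power of $\ln(NM)$. Item (i) is therefore sharp up to logarithms. We do not know whether the factor $N(\rho)$ is also needed in the burn-in of item (ii), and we prove no finite-time bound for SHUS$_\star$.

\section{Relationship with well-tempered metadynamics}\label{sec:WT}

By~\cite[Section 4]{FJLS}, discrete well-tempered metadynamics at temperature $T$ with parameter $\Delta T$ learns the bias $\ts^{\,a}$, where $a=\Delta T/(T+\Delta T)$. One may ask whether a well-chosen exponent does as well as $\rs$. The choice $a=1$ never loses more than a factor $d$, because $\pi^{\ts}\ge\pi^\rho/d$ for every $\rho$. In general, tuning $a$ does not improve the order of this trivial bound.

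\begin{prop}\label{prop:WT}
For every $d\ge4$, there are a model with $d$ states, one per stratum, and an observable $\varphi$, such that $\Zs\le7/3$, the kernels $P^\rho$ are lazy, and
\[
\inf_{a\in[0,1]}V_{\ts^{a}}(\varphi)\ge\frac{d-3}{26}\,V_{\rs}(\varphi)>0 .
\]
\end{prop}

The model has two wells, a high barrier between them, and many irrelevant strata somewhat above the barrier. Any exponent large enough to flatten the barrier also fills the irrelevant strata. The bias $\rs$ flattens the barrier and leaves them only a fixed share of the probability.

\section{Proofs}\label{sec:proofs}

We use the following bound several times. For non-negative numbers $u(1),\dots,u(m)$,
\begin{equation}\label{eq:harmonic}
\sum_{i:\,u(i)>0}\frac{u(i)}{\sum_ju(i)\wedge u(j)}\le1+\ln m .
\end{equation}
Indeed, the term of the $k$-th largest number is at most $1/k$.

\subsection{Proof of Theorem~\ref{thm:minimax}}

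\textit{(i)} The function $t\mapsto\sum_jt\wedge\ts(j)$ is concave, non-decreasing and zero at $0$, so $\rs$ is monotone. Since $\rs\le1$, we have $\pi/\pi^{\rs}=\Zs\rs\le\Zs$, whence $\mathrm{EF}(\rs)\ge1/\Zs$. The first bound on $\Zs$ is~\eqref{eq:harmonic}. For the second, suppose that $m$ strata have their weight in $[t,2t)$. Each contributes at most $2t/(mt)$ to $\Zs$, so together they contribute at most $2$. At most $1+\log_2(\max_i\ts(i)/\tmin)$ such intervals cover all the weights.

Let $\rho$ be monotone. By~\eqref{eq:monotone}, $\ts(j)\rho(i)/\rho(j)$ is at least $\ts(j)$ if $\ts(j)\le\ts(i)$, and at least $\ts(i)$ otherwise. Summing over $j$ gives
\begin{equation}\label{eq:envelope}
Z^\rho\rho(i)\ge\rs(i).
\end{equation}
Thus $\pi^{\rs}\ge\pi^\rho/\Zs$, which proves the inequality for $s^2$. By~\eqref{eq:dirichlet} it also gives $\D^{\rs}\ge\D^\rho/\Zs$, and the inequality for $V$ follows from~\eqref{eq:V}.

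\medskip
\textit{(ii)} Take $\X=\{1,\dots,d\}\times\{-1,1\}^d$, $I(i,\omega)=i$ and $\pi(i,\omega)=2^{-d}\ts(i)$. From $(i,\omega)$, propose with probability $1/2$ to resample $i$ uniformly, and with probability $1/2$ to flip $\omega_i$. This proposal is symmetric and irreducible.

Fix $i$ and let $\varphi=\omega_i\un_{\X_i}$. For a function $g$, let $\Delta(\omega)$ be the change of $g(i,\omega)$ when $\omega_i$ is flipped, and let $\overline{\Delta^2}$ be the average of $\Delta^2$ over $\omega$. For every bias $\rho$,
\[
\pi(\varphi g)^2\le\tfrac14\ts(i)^2\,\overline{\Delta^2},\qquad \D^\rho(g)\ge\tfrac14\pi^\rho(\X_i)\,\overline{\Delta^2},
\]
and both are equalities for $g=\omega_i$. Hence $V_\rho(\varphi)=\ts(i)^2/\pi^\rho(\X_i)$. This is also the value of $s^2_\rho(\varphi)$, and therefore of $\sigma_\rho^2(\varphi)$.

Given $\rho'$, choose $i$ with $\pi^{\rho'}(\X_i)\le\pi^{\rs}(\X_i)$. The inequality can be taken strict unless $\rho'$ is proportional to $\rs$. The monotone bias $\rho=\ts\vee\ts(i)$ achieves equality in~\eqref{eq:envelope} at $i$, so $\pi^\rho(\X_i)=\Zs\pi^{\rs}(\X_i)$. This proves the claim. \qed

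\subsection{Proof of Theorem~\ref{thm:clt}}

Here $C$ denotes constants which may depend on the model, on the observable and on $\tu_0$.

\paragraph{Total variation of the bias.} We have $\theta_k(i)\le\rho_k(i)\le1\wedge d\,\theta_k(i)$. Step $k$ therefore multiplies one coordinate of $\tu_k$ by a factor in $[1+1/S_k,1+d/S_k]$, and $S_0\le S_n\le S_0+n$. Hence, for $n\ge2$,
\[
\sum_{k<n}\ln\Big(1+\frac1{S_k}\Big)\le\sum_{i}\ln\frac{\tu_n(i)}{\tu_0(i)}\le C\ln n ,
\]
and so $\sum_{k<n}1/S_k\le C\ln n$. In one step, the numerator and the denominator of $\rho_k(i)=S_k^{-1}\sum_j\tu_k(i)\wedge\tu_k(j)$ are both multiplied by a factor in $[1,1+d/S_k]$. Since $(S_k)$ is increasing, we obtain
\begin{equation}\label{eq:variation}
\sum_{k<n}|\ln\rho_{k+1}-\ln\rho_k|_\infty\le C\ln n,\qquad S_n\ge\frac{n}{C\ln n}.
\end{equation}

\paragraph{Poisson equation.} We use the classical martingale decomposition~\cite{BMP}. As in~\cite{FJKLS}, for every bias $\rho$ we have $\sup\pi^\rho\le\sup\pi/\tmin$, and thus
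\[
P^\rho(x,\rmd y)\ge\frac{\tmin\inf q}{\sup\pi}\,\pi^\rho(y)\,\rmd\lambda(y).
\]
Let $\Pi^\rho h:=\pi^\rho(h)$. By this minorization, the operators $G^\rho:=(\mathrm{Id}-P^\rho+\Pi^\rho)^{-1}$ are bounded on bounded functions, uniformly in $\rho$. Replacing $\rho$ by $\rho'$ changes the acceptance probabilities and the density $\pi^\rho$ by a factor at most $\exp(2|\ln\rho-\ln\rho'|_\infty)$. So $P^\rho$ and $\Pi^\rho$ are Lipschitz functions of $\ln\rho$ in operator norm. By the resolvent identity, so is $G^\rho$.

Let $(h_\rho)_{\rho\in(0,1]^d}$ be a uniformly bounded family of functions, Lipschitz in $\ln\rho$ for the supremum norm. Set $P_k=P^{\rho_k}$ and $g_k=G^{\rho_k}(h_{\rho_k}-\pi^{\rho_k}(h_{\rho_k}))$, so that $g_k-P_kg_k=h_{\rho_k}-\pi^{\rho_k}(h_{\rho_k})$. Telescoping and~\eqref{eq:variation} give
\begin{equation}\label{eq:decomp}
\sum_{k<n}\big[h_{\rho_k}(X_{k+1})-\pi^{\rho_k}(h_{\rho_k})\big]=M_n+O(\ln n),\qquad
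M_n:=\sum_{k<n}\big[g_k(X_{k+1})-P_kg_k(X_k)\big].
\end{equation}
The martingale $M_n$ has bounded increments, so $M_n=O(n^{2/3})$ almost surely.

\paragraph{Conclusion.} Take $h_\rho=\rho\varphi$ with $\varphi=f-\pi(f)$. Then $\pi^\rho(h_\rho)=0$ for every $\rho$, and~\eqref{eq:decomp} becomes
\[
(S_n-S_0)\big(\hat\pi_n(f)-\pi(f)\big)=M_n+O(\ln n).
\]
By~\eqref{eq:variation}, $\hat\pi_n(f)\to\pi(f)$ almost surely. With $f=\un_{\X_i}$, this yields $\theta_n\to\ts$ and $\rho_n\to\rs$. Applying~\eqref{eq:decomp} to $h_\rho=\rho$ then gives $S_n/n\to1/\Zs$.

The increments of $M_n$ have conditional variances $\Gamma_k(X_k)$, where $\Gamma_k=P_kg_k^2-(P_kg_k)^2$. The functions $g_k$ and $\Gamma_k$ converge uniformly to their analogues $g_\star$ and $\Gamma_\star$ for $\rs$. By~\eqref{eq:decomp} with the constant family $\Gamma_\star$, almost surely,
\[
\frac1n\sum_{k<n}\Gamma_k(X_k)\longrightarrow\pi^{\rs}(\Gamma_\star)=2\pi^{\rs}(h_{\rs}g_\star)-\pi^{\rs}(h_{\rs}^2)=\frac{\sigma^2_{\rs}(\varphi)}{\Zs^2}.
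\]
The last equality holds because $\Zs h_{\rs}=\varphi\pi/\pi^{\rs}$ and $g_\star$ is extremal in~\eqref{eq:V}. The martingale central limit theorem~\cite[Corollary 3.1]{HH} and Slutsky's lemma conclude the proof. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Since $2\le d\le1/\tmin$, condition~\eqref{eq:Lambda} implies
\[
\Lambda\ge3,\qquad1+\ln d\le\Lambda,\qquad2+\log_2n\le1.5\,\Lambda .
\]
There are at most $(2\Lambda+1)(2+\log_2n)\le4\Lambda^2$ runs, which gives the bound on the number of steps.

Fix a monotone $\rho$ and write $N=N(\rho)$. Scale $\rho$ so that $\sum_iw(i)/\rho(i)=1$. Then, by~\eqref{eq:pirho} and~\eqref{eq:envelope},
\begin{equation}\label{eq:scaled}
\pi^\rho=\frac{\pi}{\ts(1)\,\rho},\qquad \rho(i)\ge\sum_{j=1}^dw(i)\wedge w(j)\ge w(i).
\end{equation}
In particular $\rho(1)\ge1$. Moreover $\tmin\le\min\rho\le\sum_iw(i)\le1/\tmin$. So one of the floors used by the algorithm satisfies
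\begin{equation}\label{eq:floor}
e^{-1}\min\rho<v\le\min\rho .
\end{equation}
From now on $v$ denotes this floor. Split $\{2,\dots,d\}$ into the set $J$ of strata penalized by $\rho$ and its complement $J'$. Then
\begin{equation}\label{eq:dust}
|J|\le N-1,\qquad\sum_{i\in J'}\frac{w(i)}{v}\le e\sum_{i\in J'}\frac{w(i)}{\rho(i)}\le e .
\end{equation}
For $f\in\mathcal C$ write $V=V_\rho(\varphi_f)$. Taking $g=\un_{\X\setminus\X_1}$ in~\eqref{eq:V} shows that $V\ge1$. All bounds involving $V$ are void when $V=\infty$.

We state three lemmas, on a single excursion, on sums over a run, and on the estimator. We then study the two stages.

\begin{lem}\label{lem:excursion}
Consider one excursion with horizon $T$, under a bias $\hat\rho$ such that $\hat\rho(1)=1$. Let $L$ be its length, $\ell(i)$ its number of visits to $\X_i$, and $y=Y(f)/r(f)$. Then
\[
\E\,\ell(i)\le\frac{w(i)}{\hat\rho(i)}\quad(i\ge2),\qquad \E\,y\le1 .
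\]
If moreover $\hat\rho\le13\rho$, then
\[
1-\E\,y\le\sqrt{\frac{13\,V\,\E L}{T}},\qquad \E\,y^2\le26\,V .
\]
\end{lem}

\begin{proof}
Let $m:=\pi/(\ts(1)\hat\rho)$. The kernel $P^{\hat\rho}$ is reversible for the finite measure $m\,\rmd\lambda$, whose restriction to $\X_1$ is the law of $X_0$. Functions on $\X\setminus\X_1$ are extended by zero on $\X_1$, and $\langle\cdot,\cdot\rangle$ is their scalar product in $L^2(m\,\rmd\lambda)$. Let $Q$ be the kernel $P^{\hat\rho}$ killed on $\X_1$. It is self-adjoint. Set $\chi_t:=Q^t\un$, so that $\chi_t(x)=\P_x(\tau>t)$ for $x\notin\X_1$.

For $g\ge0$ and $t\ge1$,
\begin{equation}\label{eq:reversal}
\E\big[g(X_t)\un_{\tau>t}\big]=\langle g,\chi_{t-1}-\chi_t\rangle .
\end{equation}
For $t=1$ this is reversibility, because $\chi_0-\chi_1=P^{\hat\rho}(\cdot,\X_1)$. The general case follows by replacing $g$ with $Q^{t-1}g$. Summing over $t\le T$ gives
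\[
\E\sum_{t=1}^Lg(X_t)=\langle g,\un-\chi_T\rangle .
\]
The choice $g=\un_{\X_i}$ proves the bound on $\E\,\ell(i)$. Next take $g=\psi:=\hat\rho f/r(f)$. Since $\langle\psi,\un\rangle=1$, we get $1-\E\,y=\langle\psi,\chi_T\rangle\ge0$.

Assume now $\hat\rho\le13\rho$. Then $m\ge\pi^\rho/13$ by~\eqref{eq:scaled}. For a bounded $g$ vanishing on $\X_1$, the quantity $\langle g,g-Qg\rangle$ is given by~\eqref{eq:dirichlet} with $m$ in place of $\pi^\rho$. Also $\langle\psi,g\rangle=\pi(\varphi_fg)$. Therefore~\eqref{eq:V} yields
\begin{equation}\label{eq:dual}
\langle\psi,g\rangle^2\le13\,V\,\langle g,g-Qg\rangle .
\end{equation}
By self-adjointness and~\eqref{eq:reversal},
\[
\langle\chi_T,\chi_T-Q\chi_T\rangle=\langle\un,\chi_{2T}-\chi_{2T+1}\rangle=\P(\tau>2T+1)\le\P(L=T)\le\frac{\E L}{T}.
\]
With $g=\chi_T$ in~\eqref{eq:dual}, this proves the bound on $1-\E\,y$.

For $z\in(0,1)$, let $g_z:=\sum_{t\ge0}z^tQ^t\psi$, a bounded non-negative function. Then
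\[
\langle g_z,g_z-Qg_z\rangle\le\langle g_z,g_z-zQg_z\rangle=\langle g_z,\psi\rangle,
\]
so~\eqref{eq:dual} gives $\langle\psi,g_z\rangle\le13V$. By monotone convergence, $g_1:=\sum_{t\ge0}Q^t\psi$ satisfies $\langle\psi,g_1\rangle\le13V$. Finally, $y\le\sum_{t\ge1}\psi(X_t)\un_{\tau>t}$. The Markov property and~\eqref{eq:reversal} give
\[
\E\,y^2\le2\sum_{t\ge1}\E\big[\psi(X_t)g_1(X_t)\un_{\tau>t}\big]\le2\langle\psi,g_1\rangle\le26V. \qedhere
\]
\end{proof}

Within a run, let $\F_k$ be the information available after $k$ excursions, including all earlier runs. We write $\E_k$ for the conditional expectation given $\F_{k-1}$. It is convenient to imagine that each run continues after $K$. We repeatedly use Ville's inequality: a non-negative supermartingale started at $c$ ever reaches the level $A$ with probability at most $c/A$.

\begin{lem}\label{lem:sums}
Let $\xi_k\in[0,T]$ be $\F_k$-measurable. Each of the following inequalities holds outside an event of probability at most $e^{-\Lambda}$:
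\[
\sum_{k\le K}\xi_k\le2\sum_{k\le K}\E_k\xi_k+\Lambda T,\qquad\qquad\sum_{k\le K}\E_k\xi_k\le2\sum_{k\le K}\xi_k+2\Lambda T .
\]
\end{lem}

\begin{proof}
On $[0,1]$, $e^x\le1+2x$ and $e^{-x}\le1-x/2$. So the exponentials of the partial sums of $(\xi_k-2\E_k\xi_k)/T$ and of $(\frac12\E_k\xi_k-\xi_k)/T$ are supermartingales.
\end{proof}

\begin{lem}\label{lem:test}
Let $f\in\mathcal C$ and $y_k=Y_k(f)/r(f)$.
\begin{enumerate}
\item[(a)] Outside an event of probability at most $e^{-\Lambda}$, the estimator of $r(f)$ from any subfamily of the runs is at most $r(f)$.
\item[(b)] Fix a run and $\varepsilon\in(0,1/2]$. Outside an event of probability at most $e^{-\Lambda}$, the conditions
\begin{equation}\label{eq:conditions}
\max_{k\le K}\E_ky_k^2\le26V,\qquad\frac1K\sum_{k\le K}(1-\E_ky_k)\le\frac\varepsilon2,\qquad K\varepsilon^2\ge2^{12}V\Lambda
\end{equation}
imply that the estimator from any family containing this run is at least $(1-\varepsilon)r(f)$.
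\end{enumerate}
\end{lem}

\begin{proof}
(a) By Lemma~\ref{lem:excursion}, $\E_ky_k\le1$ in every run. So the partial products of $(1+\kappa y_k)e^{-\kappa}$ form a supermartingale. For a given run and a given $\kappa$, \eqref{eq:test} thus holds at $r=r(f)$ with probability at most $e^{-3\Lambda}$. There are at most $6\Lambda^3\le e^{2\Lambda}$ such pairs, and the left-hand side of~\eqref{eq:test} is non-increasing in $r$.

(b) Let $\kappa$ be the power of $1/2$ such that $b:=\kappa/(1-\varepsilon)$ lies in $\big(\frac{\varepsilon}{208V},\frac{\varepsilon}{104V}\big]$. Since $K\le n$, the last condition in~\eqref{eq:conditions} gives $\kappa>\varepsilon/(416V)\ge1/n$. So $1/\kappa\in\mathcal T$ whenever~\eqref{eq:conditions} holds.

For $x\ge0$, $(1+x)^{-1}\le1-x+x^2$. Hence the partial products of
\[
(1+by_k)^{-1}\exp\big(b\,\E_ky_k-b^2\,\E_ky_k^2\big)
\]
form a supermartingale. Outside an event of probability at most $e^{-\Lambda}$, it stays below $e^\Lambda$. Under~\eqref{eq:conditions}, the left-hand side of~\eqref{eq:test} at $r=(1-\varepsilon)r(f)$ is then
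\[
\sum_{k\le K}\ln(1+by_k)-b(1-\varepsilon)K\ \ge\ bK\Big(\frac\varepsilon2-26bV\Big)-\Lambda\ \ge\ \frac{K\varepsilon^2}{832V}-\Lambda\ \ge\ 3\Lambda. \qedhere
\]
\end{proof}

\subsubsection*{The first stage: proof of (i)}

The inequality $\hat r(f)\le r(f)$ is Lemma~\ref{lem:test}(a). Set $\varepsilon:=256\sqrt{\Lambda^3NV/n}$. If $\varepsilon>1/2$, there is nothing more to prove, since $\hat r(f)\ge0$. Assume $\varepsilon\le1/2$. Then $n\ge8N\Lambda^2$, so there is a unique $T\in\mathcal T$ with
\begin{equation}\label{eq:T}
\frac{n}{16N\Lambda^2}<T\le\frac{n}{8N\Lambda^2}.
\end{equation}
We study the first-stage run with parameters $(v,T)$. This choice of run does not depend on $f$.

\paragraph{Step 1: the estimates do not overshoot.} Fix $i\ge2$, and set
\[
\bar w(i):=w(i)+\frac vd,\qquad R_k:=\Big(\frac{u_k(i)}{2\bar w(i)}\Big)^\Lambda .
\]
Then $R_0\le1$. As $\gamma=1/(\Lambda T)$, we have $R_k=R_{k-1}\exp\big((\ell_k(i)-p_k(i))/T\big)$, with $0\le\ell_k(i)\le T$.

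If $R_{k-1}<1$, then $R_k\le e$. If $R_{k-1}\ge1$, then $u_{k-1}(i)\ge2w(i)$, and Lemma~\ref{lem:excursion} gives $\E_k\ell_k(i)\le p_k(i)/2$. In that case $\E_ke^{\ell_k(i)/T}\le1+p_k(i)/T$, so $\E_kR_k\le R_{k-1}$. Consequently $(R_k+e(n-k))_{k\le n}$ is a non-negative supermartingale, started below $4n$. By Ville's inequality at the level $e^\Lambda$ and a union bound over $i$, outside an event of probability at most $4nd\,e^{-\Lambda}$,
\begin{equation}\label{eq:noovershoot}
u_k(i)\le2e\,\bar w(i)\le6\,\bar w(i)\qquad\text{for all }k\le n\text{ and }i\ge2.
\end{equation}

\paragraph{Step 2: the biased measures dominate the competitor.} On the event~\eqref{eq:noovershoot}, for $i\ge2$ and $k\le n$, \eqref{eq:scaled} and~\eqref{eq:floor} give
\[
\rho_k(i)\le v+6\sum_{j\ge2}\Big(w(i)\wedge w(j)+\frac vd\Big)\le7v+6\rho(i)\le13\rho(i).
\]
Also $\rho_k(1)=1\le\rho(1)$. So the second part of Lemma~\ref{lem:excursion} applies to the conditional law of each excursion of the run.

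\paragraph{Step 3: there are many excursions.} For the strata of $J$, we take logarithms in~\eqref{eq:update} and sum:
\[
\sum_{k\le K}\sum_{i\in J}\ell_k(i)=\sum_{k\le K}\sum_{i\in J}p_k(i)+\Lambda T\sum_{i\in J}\ln\frac{u_K(i)}{u_0(i)} .
\]
By~\eqref{eq:harmonic}, $\sum_ip_k(i)\le\Lambda$. The numbers $w(i)$, $d$ and $1/v$ are at most $e^\Lambda$. So~\eqref{eq:noovershoot} gives $u_K(i)/u_0(i)\le6(1+w(i)d/v)\le e^{4\Lambda}$, and
\[
\sum_{k\le K}\sum_{i\in J}\ell_k(i)\le\Lambda K+4(N-1)\Lambda^2T .
\]
For the strata of $J'$, we use $\rho_k(i)\ge v$. By Lemma~\ref{lem:excursion} and~\eqref{eq:dust}, $\E_k\sum_{i\in J'}\ell_k(i)\le e$. By Lemma~\ref{lem:sums}, outside an event of probability at most $e^{-\Lambda}$,
\[
\sum_{k\le K}\sum_{i\in J'}\ell_k(i)\le2eK+\Lambda T .
\]
Since $L_k\le1+\sum_{i\ge2}\ell_k(i)$, these two bounds give
\[
n\le\sum_{k\le K}L_k\le(1+\Lambda+2e)K+4N\Lambda^2T\le4\Lambda K+\frac n2 .
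\]
Thus $K\ge n/(8\Lambda)$.

\paragraph{Step 4: the truncation error is small.} We have $\sum_{k\le K}L_k\le n+T$. By Lemma~\ref{lem:sums} and~\eqref{eq:T}, outside an event of probability at most $e^{-\Lambda}$,
\[
\sum_{k\le K}\E_kL_k\le2(n+T)+2\Lambda T\le3n .
\]
Lemma~\ref{lem:excursion}, the Cauchy--Schwarz inequality, Step 3 and~\eqref{eq:T} then yield
\[
\frac1K\sum_{k\le K}(1-\E_ky_k)\le\sqrt{\frac{39\,Vn}{KT}}\le\sqrt{\frac{4992\,\Lambda^3NV}{n}}\le\frac\varepsilon2 .
\]
Moreover $\E_ky_k^2\le26V$ by Step 2, and $K\varepsilon^2\ge2^{13}\Lambda^2NV$ by Step 3. So~\eqref{eq:conditions} holds. By Lemma~\ref{lem:test}(b), the estimator from the first-stage runs is at least $(1-\varepsilon)r(f)$, and hence so is $\hat r(f)$. This proves (i).

\subsubsection*{The second stage: proof of (ii)}

The hypothesis of (ii) says that the number $\varepsilon$ of the first stage is at most $1/2$ for each $f=\un_{\X_i}$ with $i\in J$. The preceding argument and Lemma~\ref{lem:test}(a) therefore give, outside the corresponding exceptional events,
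\begin{equation}\label{eq:what}
\hat w(i)\le w(i)\quad\text{for all }i\ge2,\qquad\hat w(i)\ge w(i)/2\quad\text{for all }i\in J.
\end{equation}
Return to the given $f$, and now set $\varepsilon:=256\Lambda\sqrt{V/n}$. We may again assume $\varepsilon\le1/2$. Then $n\ge4\Lambda$, so the second-stage horizon satisfies $n/(4\Lambda)\le T\le n/(2\Lambda)$.

Consider the second-stage run with floor $v$. Its bias $\hat\rho$ is constant in $k$, and $\hat\rho\le2\rho$ by~\eqref{eq:scaled}, \eqref{eq:floor} and~\eqref{eq:what}. By Lemma~\ref{lem:excursion}, \eqref{eq:harmonic}, \eqref{eq:dust} and~\eqref{eq:what},
\[
\E_kL_k\le1+\sum_{i\in J}\frac{2\hat w(i)}{\hat\rho(i)}+\sum_{i\in J'}\frac{w(i)}{v}\le1+2\Lambda+e\le4\Lambda .
\]
By Lemma~\ref{lem:sums}, outside an event of probability at most $e^{-\Lambda}$, we have $n\le8\Lambda K+\Lambda T$. Hence $K\ge n/(16\Lambda)$, that is, $K\varepsilon^2\ge2^{12}V\Lambda$. Lemma~\ref{lem:excursion} also gives
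\[
\E_ky_k^2\le26V,\qquad1-\E_ky_k\le\sqrt{208}\,\Lambda\sqrt{V/n}\le\varepsilon/2 .
\]
By Lemma~\ref{lem:test}(b), $\hat r(f)\ge(1-\varepsilon)r(f)$.

It remains to add up the probabilities of the exceptional events. We used Step 1 once, Lemma~\ref{lem:sums} three times, Lemma~\ref{lem:test}(a) at most $d$ times and Lemma~\ref{lem:test}(b) at most $d+1$ times. The total is at most $(4nd+2d+4)e^{-\Lambda}\le10nd\,e^{-\Lambda}\le\delta$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

We construct a random model and bound from below the average probability of failure.

\paragraph{The model.} Let $h=\lceil5\ln N\rceil$ and $p=1/(6M)$. Take $N$ complete binary trees with $h$ levels, and let $A=N(2^h-1)$ be their total number of nodes. In each tree, independently, choose a leaf uniformly. Call this leaf and its ancestors \emph{marked}. The state space consists of the nodes and of two more states $o$ and $z$. Up to normalization, $\pi$ equals $1$ at each node, $NA$ at $o$ and $\xi NA$ at $z$. Here $\xi$ is uniform on $\{1,2\}$ and independent of everything else.

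Set $\X_1=\{o\}$ and $\X_2=\{z\}$, so that $w(2)=\xi$. There are $Nh+N$ further strata, whose indices we call labels. The $Nh$ marked nodes receive distinct labels, chosen uniformly at random. Each unmarked node independently receives one of the $N$ remaining labels, uniformly. The probability that some stratum is empty is at most $N(1-1/N)^{A-Nh}$, which tends to $0$ as $N\to\infty$. When no stratum is empty, $\tmin\ge1/(4NA)\ge N^{-6}$ for large $N$.

Each node proposes each of its neighbours in the tree with probability $p$. In addition, each root proposes $o$, and each marked leaf proposes $z$, with probability $p$. The state $o$ proposes each root, and $z$ proposes each marked leaf, with probability $p/N$. The remaining probability is that of staying in place.

\paragraph{A good monotone bias.} Let $W(i)$ be the unnormalized weight of $\X_i$. The bias $\rho=W\wedge A$ is monotone. It equals its minimum $1$ on the strata of the marked nodes, so $N(\rho)\le N+3$. After division by $\rho$, the state $o$ has mass $N$, the state $z$ has mass $\xi N$, and every other stratum has mass $1$. The total mass is at most $N(h+4)$.

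The marked nodes form $N$ edge-disjoint paths from $o$ to $z$. Each path has $h+1$ edges, and each of these edges has conductance at least $p/(N(h+4))$ in~\eqref{eq:dirichlet}. By the Cauchy--Schwarz inequality along each path,
\[
\pi(\varphi_{\un_{\X_2}}g)^2=\big(g(z)-g(o)\big)^2\le\frac{(h+1)(h+4)}{p}\,\D^\rho(g).
\]
Hence $V_\rho(\varphi_{\un_{\X_2}})\le CM\ln^2N$.

\paragraph{No marked leaf is found.} We give the procedure more information by \emph{revealing}, at each step, the proposed state and its label. Until a marked leaf is revealed, the proposal probabilities do not depend on the random model. The acceptance probabilities depend on it only through the revealed labels.

Each step reveals a new node with conditional probability at most $3p$. The expected number of revealed nodes is thus at most $N/200$. By Markov's inequality, it exceeds $m:=\lfloor N/4\rfloor$ with probability at most $1/50$.

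Fix one tree. Condition on the marked nodes of the other trees and on their labels, and call all remaining nodes \emph{free}. The free nodes take their labels in a known set of size $N+h$. Compare two experiments:
\begin{itemize}
\item the true one, in which the marked leaf of the fixed tree is a given leaf $\zeta$;
\item a null one, in which this tree has no marked node and the free nodes have independent uniform labels among these $N+h$.
\end{itemize}
In the first, $j$ given free nodes carry $j$ given labels with probability at most $N^{-j}$. In the second, this probability is $(N+h)^{-j}$.

Consider a history of observations in which at most $m$ nodes are revealed, and which ends when $\zeta$ is revealed, before any other marked leaf. Its probability is the probability of its labels, times a factor common to both experiments. So its true probability is at most $(1+h/N)^m\le e^{h/4}$ times its null probability. The null experiment does not depend on $\zeta$, and at most $m$ of the $2^{h-1}$ leaves are among its first $m$ revealed nodes.

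Average over $\zeta$, then sum over the $N$ trees. The probability that a marked leaf is among the first $m$ revealed nodes is at most
\[
N\,m\,2^{1-h}e^{h/4}\le N^2e^{-(\ln2-1/4)h}\le N^{-1/5}.
\]

\paragraph{Conclusion.} With probability at least $49/50-N^{-1/5}$, no marked leaf is revealed. Every history in this event has the same probability for $\xi=1$ and for $\xi=2$. No number approximates both $1$ and $2$ with relative error less than $1/3$. So the procedure fails with probability at least $\frac12(49/50-N^{-1/5})$. For large $N$, this remains larger than $1/3$ after subtracting the probability of an empty stratum. Some realization of the model therefore has all the required properties. \qed

\subsection{Proof of Proposition~\ref{prop:WT}}

Take $\X=\{1,\dots,d\}$, $\X_i=\{i\}$ and $\eta=\exp(-\ln^2d)$. Let $\pi$ be proportional to $(1,1,\eta,\eta/d,\dots,\eta/d)$. The proposal is symmetric, with $q(3,1)=q(3,2)=1/8$ and $q(3,j)=1/(8d)$ for $j\ge4$. There are no other moves, so the kernels are lazy. Let $\varphi=\un_{\{1\}}-\un_{\{2\}}$.

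For a monotone $\rho$, the edges $\{1,3\}$ and $\{2,3\}$ both have conductance $\pi^\rho(3)/8$. The optimal $g$ in~\eqref{eq:V} is constant on $\{3,\dots,d\}$, and
\[
V_\rho(\varphi)=\frac{16\,\ts(1)^2}{\pi^\rho(3)} .
\]
The ratio $\ts(i)/\rs(i)$ is at most $1/2$ for $i=1,2$, lies in $[1/4,1/3]$ for $i=3$, and equals $1/d$ for $i\ge4$. Hence $\Zs\le7/3$ and $\pi^{\rs}(3)\ge3/28$.

For $\rho=\ts^{\,a}$, on the other hand,
\[
\pi^\rho(3)\le\eta^{1-a}\wedge\frac{d^{1-a}}{d-3}.
\]
If $(1-a)\ln d\ge1$, the first term is at most $1/d$. Otherwise the second is at most $e/(d-3)$. In both cases,
\[
\frac{V_\rho(\varphi)}{V_{\rs}(\varphi)}=\frac{\pi^{\rs}(3)}{\pi^\rho(3)}\ge\frac{3(d-3)}{28\,e}\ge\frac{d-3}{26},
\]
which concludes the proof. \qed

\end{document}
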